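\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{{\rm Tr\,}}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\capa}{\operatorname{cap}}
\numberwithin{equation}{section}

\begin{document}
\title[Wiener criteria for Bellman and Isaacs equations]{Wiener criteria for uniformly parabolic and uniformly elliptic Bellman and Isaacs equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study uniformly parabolic and uniformly elliptic Bellman and Isaacs equations with Lipschitz coefficients in an arbitrary bounded open set. We prove necessary and sufficient conditions of Wiener type for a boundary point to be regular, and for the viscosity boundary condition to reduce there to the classical one. The elliptic test has the usual dyadic form. It describes the domains in which strong uniqueness holds for all boundary data. The parabolic test uses overlapping time windows, the ratio of whose endpoints is a large power of $\ln\ln(1/t)$. A constant coefficient equation with two controls shows that it fails for powers less than one, and in particular for dyadic windows.
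\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
When a controlled diffusion is stopped on leaving a domain $G$, its value function $v$ is expected to solve a Dirichlet problem for the Hamilton-Jacobi-Bellman (HJB) equation. Using the stochastic Perron method of Bayraktar and S\^irbu \cite{BS}, Rokhlin \cite{Rok} proved, with no assumption on $\partial G$, that
\begin{equation} \label{eq:1.1}
u_-\le v\le w_+\quad\text{on }\overline G,
\end{equation}
where $u_-$ is a viscosity supersolution and $w_+$ is a viscosity subsolution of this problem. To identify $v$ one must then know that subsolutions lie below supersolutions. This is called the Strong Comparison Result (SCR) if it holds in $G$, and the strong uniqueness property if it holds on $\overline G$. The former is the main hypothesis of \cite{Rok}, and the latter is that of the convergence theorem of Barles and Souganidis \cite{BSou}.

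The difficulty lies at the boundary, where semi-solutions satisfy the Dirichlet condition only in a relaxed form. The conditions of \cite{BB}, \cite{BR}, \cite{Cha} for comparison, and of \cite{BSY} for the continuity of $v$, allow degenerate diffusions. However, they are only sufficient, and they restrict the geometry of $G$. Here we allow any bounded open set and determine, for nondegenerate diffusions, at which boundary points the data are attained.

For the Laplacian this question was answered by Wiener \cite{Wie}, and its version with the exterior of $G$ in place of the complement by Keldysh \cite{Kel}. Wiener's test was extended to linear nondivergence equations by Bauman \cite{Bau}, to quasilinear equations by Maz'ya \cite{Maz} and Kilpel\"ainen and Mal\'y \cite{KM}, and to Hessian equations by Labutin \cite{Lab}. The closest elliptic work is that of Lee and Lee \cite{LL} on positively homogeneous uniformly elliptic equations $F(D^2u)=0$. They introduced a capacity of the kind used below, proved the sufficiency of the test, and obtained a necessity result under an additional concavity hypothesis.

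For the heat equation there are the criteria of Landis \cite{Lan} and of Evans and Gariepy \cite{EG}. Both were extended to classes of linear operators: see \cite{KLT}, \cite{TU} and \cite{FGL} respectively. For the $p$-parabolic equation regularity has been characterized by families of barriers \cite{BBGP}. We know of no earlier necessary and sufficient Wiener test for fully nonlinear parabolic equations.

In the linear theory the necessity of the test comes from subadditivity: the probability of hitting a union is at most the sum of the hitting probabilities. With control this fails, since different sets are avoided by different strategies. For instance, if the diffusion matrix can be chosen freely between $\lambda I$ and $\Lambda I$, a ball of radius $\rho$ in $\R^d$ can be avoided from unit distance except with probability $O(\rho^{\nu})$, where $\nu=(d-1)\Lambda/\lambda-1$. This exponent may exceed $d$, although $O(\rho^{-d})$ such balls cover a unit ball.

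Our main observation is that enough subadditivity survives for pieces which \emph{overlap}. In a region where two sets coincide, the positive part of the difference of their potentials is a subsolution of an extremal equation, even across the sets. So it can be estimated by the Krylov-Safonov theory, and no convexity is needed. In the elliptic case this gives the dyadic Wiener test (Theorem \ref{th:2}). In the parabolic case it gives a test of Landis' kind, whose terms are potentials evaluated at the boundary point (Theorem \ref{th:1}). The ratio of the $k$-th scale to the next one is a power of $\ln k$, whereas in \cite{KLT}, \cite{TU} it is a power of $k$. For Bellman equations this growth is optimal up to the value of the exponent (Theorem \ref{th:3}).

The results are stated in Section \ref{sec:2}. In Section \ref{sec:3} we prove the substitute for subadditivity, and in Section \ref{sec:4} we use it to estimate potentials by the Wiener series. Sections \ref{sec:5} and \ref{sec:6} contain the proofs of the parabolic and elliptic criteria. The counterexample is constructed in Section \ref{sec:7}.

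\section{The exit time problem and the main results}
\label{sec:2}
Write $z=(t,x)\in\R^{1+d}$. For a bounded open set $G\subset\R^{1+d}$, a number $\beta>0$ and $g\in C(\partial G)$ consider the problem
\begin{align}
\beta v-v_t-H(z,v_x,v_{xx})&=0\quad\text{in } G, \label{eq:2.1}\\
v&=g\quad\text{on }\partial G, \label{eq:2.2}
\end{align}
$$H(z,p,M)=\sup_{a\in A}\inf_{a'\in A'}\left[f+b\cdot p+\frac12\Tr(\sigma\sigma^TM)\right].$$
The following assumptions hold throughout. The sets $A$, $A'$ are compact subsets of Euclidean spaces. The functions $f$, $b$, $\sigma$ are bounded and continuous on $\R^{1+d}\times A\times A'$. The functions $b$, $\sigma$ are Lipschitz in $z$, uniformly in $(a,a')$, and
\begin{equation} \label{eq:2.3}
\lambda I\le\tfrac12\sigma\sigma^T\le\Lambda I,\qquad\lambda>0.
\end{equation}
In the \emph{stationary problem} $G$ is a bounded open subset of $\R^d$, and nothing depends on $t$.

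We speak of the \emph{HJB case} if $A'$ is a single point. The corresponding state process is $Z_s=(t+s,X_s)$, where
$$dX_s=b(Z_s,\alpha_s)\,ds+\sigma(Z_s,\alpha_s)\,dW_s,\quad X_0=x,$$
and $\alpha$ is a progressively measurable $A$-valued control. The value function is
$$v(z)=\sup_\alpha\mathsf E\left(\int_0^\zeta e^{-\beta s}f(Z_s,\alpha_s)\,ds+e^{-\beta\zeta}g(Z_\zeta)\right),$$
where $\zeta$ is the exit time of $Z$ from a Borel set $\widehat G$, $G\subseteq\widehat G\subseteq\overline G$. In the stationary problem $Z=X$. For connected $G$, the bounds (\ref{eq:1.1}) hold by \cite[Theorems 2, 3]{Rok}.

Differential inequalities are understood in the viscosity sense \cite{CIL}, with test functions of class $C^2$ in the whole space. Subsolutions are upper semicontinuous (usc), supersolutions are lower semicontinuous (lsc), and both are locally bounded. The usc envelope of $u$ is denoted by $u^*$.

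\begin{definition} \label{df:1}
A bounded usc function $u$ on $\overline G$ is a \emph{subsolution of} (\ref{eq:2.1}), (\ref{eq:2.2}) if $\beta u-\varphi_t-H(z,\varphi_x,\varphi_{xx})\le0$ at every local maximum point $z$ of $u-\varphi$ on $\overline G$, unless $z\in\partial G$ and $u(z)\le g(z)$. Supersolutions are defined symmetrically.
\end{definition}

Let $\underline v_g$ be the supremum of the bounded usc functions on $\overline G$ which are subsolutions of (\ref{eq:2.1}) in $G$ and do not exceed $g$ on $\partial G$. Define $\overline v_g$ symmetrically. These are the classical Perron solutions. The comparison theorem \cite[Theorem 3.3]{CIL} applies to (\ref{eq:2.1}): a subsolution and a supersolution which are ordered on the boundary of a bounded open set are ordered inside. Hence $\underline v_g\le\overline v_g$.

\begin{definition} \label{df:2}
A point $z_0\in\partial G$ is \emph{regular} if for every $g\in C(\partial G)$ both $\underline v_g(z)$ and $\overline v_g(z)$ tend to $g(z_0)$ as $z\to z_0$, $z\in G$. It is \emph{stable} if $u(z_0)\le g(z_0)\le w(z_0)$ for every $g\in C(\partial G)$, every subsolution $u$ and every supersolution $w$ of (\ref{eq:2.1}), (\ref{eq:2.2}).
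\end{definition}

The tests involve only the principal part of $H$ and its dual:
$$F^+(z,M)=\sup_{a\in A}\inf_{a'\in A'}\frac12\Tr(\sigma\sigma^TM),\qquad F^-(z,M)=-F^+(z,-M).$$
We call $w$ an \emph{$F$-supersolution} if $w_t+F(z,w_{xx})\le0$, and define $F$-subsolutions by the opposite inequality. The \emph{potential} of a set $E\subset\R^{1+d}$ is
$$R^F_E(z)=\inf\{w(z): w\text{ is an $F$-supersolution in }\R^{1+d},\ I_E\le w\le1\},$$
where $I_E$ is the indicator of $E$. Such functions $w$ are called \emph{admissible} for $E$. In the HJB case one may think of $R_E^{F^-}$ as the least probability of hitting $E$ that the controller can achieve in the absence of drift. This interpretation is not needed for the criteria.

We place the boundary point at the origin. Put $E[s,\tau]=E\cap\{s\le t\le\tau\}$ and, for $N>0$,
\begin{equation} \label{eq:2.4}
\tau_0=1,\quad\tau_{k+1}=\frac{\tau_k}{2\ln^N(k+3)},\qquad
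\mathcal W(F,E)=\sum_{k=0}^\infty R^F_{E[\tau_{k+2},\tau_k]}(0).
\end{equation}
Denote by $G^c$ the complement of $G$ and by $G^e$ the complement of $\overline G$.

\begin{theorem} \label{th:1}
There is $N_0=N_0(d,\lambda,\Lambda)$ such that the following holds for any $N\ge N_0$. The point $0\in\partial G$ is regular if and only if
$$\mathcal W(F^+,G^c)=\mathcal W(F^-,G^c)=\infty.$$
It is stable if and only if $\mathcal W(F^+,G^e)=\mathcal W(F^-,G^e)=\infty$.
\end{theorem}

For the stationary problem let $B_r\subset\R^d$ be the open ball of radius $r$ centered at $0$. For $E\subset\R^d$ put
\begin{gather*}
R^F_{E,r}(x)=\inf\{w(x): w\text{ is an $F$-supersolution in }B_{2r},\ I_{E\cap B_r}\le w\le1\},\\
\capa_F(E,r)=\inf_{B_r}R^F_{E,r},\qquad \mathcal W_0(F,E)=\sum_{k=0}^\infty\capa_F(E,2^{-k}).
\end{gather*}
For the Laplacian, $\capa_F(E,r)$ is comparable to $r^{2-d}$ times the usual capacity of $E\cap B_r$ relative to $B_{2r}$.

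\begin{theorem} \label{th:2}
In the stationary problem the point $0\in\partial G$ is regular if and only if $\mathcal W_0(F^+,G^c)=\mathcal W_0(F^-,G^c)=\infty$. It is stable if and only if $\mathcal W_0(F^+,G^e)=\mathcal W_0(F^-,G^e)=\infty$.
\end{theorem}

In particular, neither property depends on $b$, $f$, $\beta$. In the HJB case $F^-\le F^+$, so the potentials of $F^-$ are the smaller ones, and each test reduces to the series for $F^-$.

\begin{corollary} \label{cor:1}
{\rm (i)} The stationary problem has the strong uniqueness property for every $g\in C(\partial G)$ if and only if the stability test of Theorem \ref{th:2} holds at each boundary point.

{\rm (ii)} The parabolic problem satisfies the SCR if the stability test of Theorem \ref{th:1} holds at each boundary point with $t>t_*:=\min_{\overline G}t$.

{\rm (iii)} In the HJB case let $G$ be connected, and let the stability test hold at $z_0\in\partial G$. Then, for any $\widehat G$, the value function is continuous at $z_0$ and $v(z_0)=g(z_0)$.
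\end{corollary}

The logarithmic factor in (\ref{eq:2.4}) cannot be dropped.

\begin{theorem} \label{th:3}
Consider the HJB case with $d=2$, $A=\{1,2\}$ and
$$\sigma(1)={\rm diag}(1,\sqrt7),\qquad\sigma(2)={\rm diag}(\sqrt7,1).$$
For each $\kappa\in[0,1/2)$ there is a bounded open set $G\subset\R^{3}$ such that $0\in\partial G$ is regular and stable, while
$$\sum_k R^{F^-}_{G^c[\theta_{k+2},\theta_k]}(0)<\infty$$
for every positive sequence with $2\le\theta_k/\theta_{k+1}=O(\ln^\kappa k)$.
\end{theorem}

\section{Potentials of overlapping sets}
\label{sec:3}
In Sections \ref{sec:3} and \ref{sec:4}, $F$ is either of the operators $F^\pm$, $R_E=R^F_E$, and the constants in the estimates depend only on $d,\lambda,\Lambda$. Let $\M^+(M)$ and $\M^-(M)$ be the maximum and minimum of $\Tr(QM)$ over $\lambda I\le Q\le\Lambda I$. The operator $F$ is positively homogeneous, and
$$\M^-(M')\le F(z,M+M')-F(z,M)\le\M^+(M').$$
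Thus an $F$-supersolution is an $\M^-$-supersolution. It remains an $F$-supersolution after multiplication by a positive constant or addition of a smooth $\M^+$-supersolution. The first two lemmas are standard.

\begin{lemma} \label{lem:1}
{\rm (a)} If $u$ is an $F$-subsolution and $w$ is an $F$-supersolution in an open set, then $u-w$ is an $\M^+$-subsolution there.

{\rm (b)} Let $h$ be usc and bounded above in $\{T_1<t\le T_2\}$, and an $\M^+$-subsolution in the interior. If $h(T_2,\cdot)\le0$, then $h\le0$.
\end{lemma}
\begin{proof}
(a) Let $u-w-\varphi$ have a strict local maximum at $\hat z$. Maximize $u(z)-\varphi(z)-w(z')-n|z-z'|^2/2$ near $(\hat z,\hat z)$. The maximum points $z_n,z_n'$ tend to $\hat z$, and $n|z_n-z_n'|^2\to0$. By \cite[Theorem 3.2]{CIL} there are numbers $q_n$ and matrices $X_n,Y_n$ such that $X_n\xi\cdot\xi-Y_n\xi'\cdot\xi'\le3n|\xi-\xi'|^2$ for $\xi,\xi'\in\R^d$ and
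$$q_n+\varphi_t(z_n)+F(z_n,X_n+\varphi_{xx}(z_n))\ge0\ge q_n+F(z_n',Y_n).$$
Taking the columns of $\sigma$ for $\xi,\xi'$, we get $F(z_n,X_n)-F(z_n',Y_n)\le O(n|z_n-z_n'|^2)$. Hence $\varphi_t+\M^+(\varphi_{xx})\ge0$ at $\hat z$.

(b) For $\varepsilon>0$ the function $h-\varepsilon\left(|x|^2+2d\Lambda(T_2-t)+1/(t-T_1)\right)$ cannot have a positive maximum.
\end{proof}

We write $O'\Subset O$ if $O'$ is open and its closure is a compact subset of $O$.

\begin{lemma} \label{lem:2}
{\rm (a)} If $E\subset\{t<T\}$, then $R_E=0$ for $t\ge T$. If $O$ is open, then $R_O$ is admissible for $O$, $R_O^*$ is an $F$-subsolution outside $\overline O$, and $R_O=\sup_{O'\Subset O}R_{O'}$.

{\rm (b)} Let $O'$, $D$ be open, and let $w\ge0$ be an $F$-supersolution in $D$ with $w\ge1$ on $\overline{O'}\cap D$. Then $(R^*_{O'}-w)^+$ is an $\M^+$-subsolution in $D$.

{\rm (c)} Let $E\subset\{t<T_2\}$, and let $w\ge I_E$ be an $F$-supersolution in $D=\{T_1<t<T_2\}$. Then $R_E\le w$ in $D$.
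\end{lemma}
\begin{proof}
(a) The function $I_{\{t<T\}}$ is an $F$-supersolution, which gives the first claim. The lsc envelope of $R_O$ is an $F$-supersolution \cite[Lemma 4.2]{CIL} and equals $1$ on $O$. So it is admissible and coincides with $R_O$.

Let $z\notin\overline O$. If $R_O^*(z)=0$, a test function touching $R_O^*$ from above at $z$ has a minimum there, and the subsolution inequality holds. If $R_O^*(z)>0$ and this inequality fails, the bump construction \cite[Lemma 4.4]{CIL} produces a smaller admissible function, which is impossible.

Finally, if $O_j\Subset O$ increase to $O$, then the increasing limit of $R_{O_j}$ is admissible for $O$.

(b) A point where $R^*_{O'}>w$ lies outside $\overline{O'}$, and Lemma \ref{lem:1}(a) applies near it. At the other points $(R^*_{O'}-w)^+$ has a minimum.

(c) For $\varepsilon>0$ and $T\in(T_1,T_2)$ the open set $O=\{t<T\}\cup\{z\in D:(1+\varepsilon)w>1\}$ contains $E$. If $O'\Subset O$, then $(R^*_{O'}-(1+\varepsilon)w)^+$ is an $\M^+$-subsolution in $\{T<t<T_2\}$ and vanishes near $t=T_2$. By Lemma \ref{lem:1}(b) and part (a), $R_E\le R_O\le(1+\varepsilon)w$ in this slab.
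\end{proof}

We use the weak Harnack inequality and the local maximum principle of Krylov and Safonov \cite{KS} in their viscosity form \cite{Wang}, \cite{IS}, with time reversed. Put $Q_\rho(z)=\{|t'-t|<\rho^2,\ |x'-x|<\rho\}$. There are $q,C>0$ such that, for $Q=Q_\rho(z)$,
\begin{equation} \label{eq:3.1}
\Big(\frac1{|Q|}\int_Qw^q\Big)^{1/q}\le C\inf_{Q_{2\rho}(t-6\rho^2,x)}w,\qquad h(z)\le C\Big(\frac1{|Q|}\int_Qh^q\Big)^{1/q}.
\end{equation}
Here $w\ge0$ is any bounded $\M^-$-supersolution in $\R^{1+d}$, and $h\ge0$ is any bounded $\M^+$-subsolution in $Q$. These estimates pass from continuous to semicontinuous functions by inf- and sup-convolution. It follows that, with some $C_0\ge2$,
\begin{equation} \label{eq:3.2}
h(z)\le C_0\inf_{Q_{2\rho}(t-6\rho^2,x)}w\qquad\text{if } h\le w\text{ in }Q_\rho(z).
\end{equation}
In particular, one can take for $h$ the constant $\inf_{Q_\rho(z)}w$.

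We also need a family of barriers. Put $c=1/(8\Lambda)$ and, for a fixed $s>0$, let $\theta=t+2s$, $y=|x|^2/\theta$. If $\Psi=\exp(\Delta(\theta)+cy)$ with a smooth function $\Delta$, then for $\theta>0$
\begin{equation} \label{eq:3.3}
\Psi_t+\M^+(\Psi_{xx})=\frac\Psi\theta\left(\theta\Delta'(\theta)+\frac d4-\frac{cy}2\right).
\end{equation}
Hence $\Gamma_s=(5s/\theta)^de^{cy}$ is a strict $\M^+$-supersolution in $\{t>-2s\}$. Moreover,
\begin{equation} \label{eq:3.4}
\Gamma_s\ge e^{c|x|^2/(5s)}\ \text{ for }-2s<t\le3s,\qquad\Gamma_s\le5^de^c\ \text{ on }\overline Q_{\sqrt s}(0).
\end{equation}

The next lemma removes the waiting time from (\ref{eq:3.2}), at the price of an exponent close to one. It may be read as a one-sided H\"older estimate for $\ln h$, and was suggested by the estimates of \cite{CC} for Hamilton-Jacobi equations.

\begin{lemma} \label{lem:3}
There are $\gamma\in(0,1]$ and $C$ with the following property. Let $0<s\le r$. Let $w$ be an $\M^-$-supersolution in $\R^{1+d}$ and let $h$ be an $\M^+$-subsolution in $\{t<r\}$, both with values in $[0,1]$. If $h\le w$ in $\{s<t<r\}$ and $w(0)\le p$, where $p\in(0,1]$, then
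$$h\le Cp^{1-C(s/r)^\gamma}\quad\text{on }\overline Q_{\sqrt s}(0).$$
\end{lemma}
\begin{proof}
If $r\le8s$, the claim holds with any $C\ge8$. Let $r>8s$.

Take $z=(t,x)$ with $2s\le t\le r/2$. Put $n=1+\lfloor6|x|^2/t\rfloor$, $\rho^2=t/(6n)$ and $z_i=(1-i/n)z$, $0\le i\le n$. Consecutive points differ by $6\rho^2$ in time and by at most $\rho$ in space, and $Q_\rho(z)$ lies in the slab where $h\le w$. Applying (\ref{eq:3.2}) first to $h$ and then to constants, we get
$$h(z)\le C_0\inf_{Q_\rho(z_1)}w\le\dots\le C_0^n\inf_{Q_\rho(0)}w\le C_0^np.$$
Since $\theta\le2t$, there is a constant $K_0\ge c$ such that
\begin{equation} \label{eq:3.5}
h\le p\,e^{K_0(1+y)}\quad\text{for }2s\le t\le r/2.
\end{equation}

Put $\gamma=c/(2K_0)$, $\Delta_0=(d/4+c/2)/\gamma$ and
$$\Delta(\theta)=\Delta_0+(2\theta/r)^\gamma\ln(1/p),\qquad\Psi=p\,e^{\Delta(\theta)+cy}.$$
Then $\Psi\ge1\ge h$ for $t=r/2$. At a point of $\{2s<t<r/2\}$ where $h>\Psi$, inequality (\ref{eq:3.5}) gives $K_0(1+y)>\Delta$, that is, $cy/2>\gamma\Delta-c/2$. Therefore
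$$\theta\Delta'+\frac d4-\frac{cy}2<\gamma(\Delta-\Delta_0)+\frac d4-\gamma\Delta+\frac c2=0.$$
By (\ref{eq:3.3}), $\Psi$ is a strict $\M^+$-supersolution at such a point. So $h-\Psi-\varepsilon/(t-2s)$ cannot have a positive maximum in $\{2s<t\le r/2\}$. This function tends to $-\infty$ as $|x|\to\infty$ or $t\downarrow2s$. Letting $\varepsilon\to0$, we obtain $h\le\Psi$ in this slab.

In particular, $h\le p\,e^{\Delta(5s)}\Gamma_s$ for $t=3s$. This inequality extends to $-2s<t\le3s$, because $\Gamma_s$ is a strict supersolution which tends to infinity as $|x|\to\infty$ or $t\downarrow-2s$. By (\ref{eq:3.4}),
\[h\le5^de^{c+\Delta_0}p^{1-(10s/r)^\gamma}\quad\text{on }\overline Q_{\sqrt s}(0).\qedhere\]
\end{proof}

We can now prove the substitute for subadditivity. The coefficient $1$ in front of $R_{E'}$ is what allows it to be iterated.

\begin{lemma} \label{lem:4}
Let $E\subset\R^{1+d}$, $z_0=(t_0,x_0)$, $0<s\le r$, and
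$$E'=E\cap\{t\le t_0+r\},\qquad E''=E\cap\{t\ge t_0+s\}.$$
If $p\in(0,1]$ and $R_{E''}(z_0)\le p$, then
$$R_E\le R_{E'}+Cp^{1-C(s/r)^\gamma}\quad\text{on }\overline Q_{\sqrt s}(z_0).$$
\end{lemma}
\begin{proof}
We may assume that $z_0=0$. Let $w'$, $w''$ be admissible functions for $E'$, $E''$, multiplied by $1+\varepsilon$. The open set
$$O=\big(\{w'>1\}\cup\{t>r\}\big)\cap\big(\{w''>1\}\cup\{t<s\}\big)$$
contains $E$. Take $O'\Subset O$. By Lemma \ref{lem:2}(b), $h=(R^*_{O'}-w')^+$ is an $\M^+$-subsolution in $\{t<r\}$. Likewise, $(R^*_{O'}-w'')^+$ is an $\M^+$-subsolution in $\{t>s\}$. The latter function vanishes for large $t$, and hence for all $t>s$. Thus $h\le w''\wedge1$ for $t>s$.

By Lemma \ref{lem:3} with $\tilde p=p\vee(w''(0)\wedge1)$,
$$R_{O'}\le w'+C\tilde p^{\,1-C(s/r)^\gamma}\quad\text{on }\overline Q_{\sqrt s}(0).$$
By Lemma \ref{lem:2}(a) the same bound holds for $R_O$, and hence for $R_E$. It remains to let $\varepsilon\to0$ and $w''(0)\to R_{E''}(0)$, and to take the infimum over $w'$.
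\end{proof}

\section{The Wiener series}
\label{sec:4}
Let $N\ge N_0:=\max\{2,1/\gamma\}$ and $\varepsilon_k=(k+3)^{-2}$. Suppose that in Lemma \ref{lem:4} we have $s/r\le2\tau_{k+1}/\tau_k$. Then $(s/r)^\gamma\le1/\ln(k+3)$, and for $p=R_{E''}(z_0)\vee\varepsilon_k$ we get $p^{-C(s/r)^\gamma}\le e^{2C}$. So, with a constant $C_1\ge1$,
\begin{equation} \label{eq:4.1}
R_E\le R_{E'}+C_1\big(R_{E''}(z_0)+\varepsilon_k\big)\quad\text{on }\overline Q_{\sqrt s}(z_0).
\end{equation}

\begin{theorem} \label{th:4}
Let $E\subset\R^{1+d}$ be any set, $E_k=E[\tau_{k+2},\tau_k]$ and $p_k=R_{E_k}(0)$.

{\rm (a)} For $n\ge m+2$ we have $R_{E[\tau_n,\tau_m]}(0)\le C_1\sum_{k=m}^{n-2}(p_k+\varepsilon_k)$.

{\rm (b)} If $\sum_kp_k=\infty$, then for any $m$ and $\varepsilon>0$ there is $n$ such that $R_{E[\tau_n,\tau_m]}\ge1-\varepsilon$ in a neighborhood of $0$.
\end{theorem}
\begin{proof}
(a) For $m\le k\le n-3$ apply (\ref{eq:4.1}) to the set $E[\tau_n,\tau_k]$ with $z_0=0$, $r=\tau_{k+1}$, $s=\tau_{k+2}$:
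$$R_{E[\tau_n,\tau_k]}(0)\le R_{E[\tau_n,\tau_{k+1}]}(0)+C_1(p_k+\varepsilon_k).$$
Add these inequalities and note that $R_{E[\tau_n,\tau_{n-2}]}(0)=p_{n-2}$.

(b) Put $P_k=\overline Q_{\sqrt{\tau_k}}(0)$. Apply (\ref{eq:4.1}) to the set $E_k$ with $z_0\in P_{k+3}$, $s=\tau_{k+3}$, $r=\tau_{k+2}/2$, and evaluate at the origin. The set $E'$ is empty here, so
\begin{equation} \label{eq:4.2}
R_{E_k}\ge p_k/C_1-\varepsilon_k\quad\text{on }P_{k+3}.
\end{equation}

Let $w$ be admissible for $E[\tau_n,\tau_m]$, and let $\mu_k=\sup_{P_k}(1-w)$. Put $\delta_k=\exp(-c\tau_{k-1}/(5\tau_k))$. Since $N\ge2$, these numbers are summable. For $m<k\le n-2$ consider the slab $D=\{|t|<2\tau_k\}$. By (\ref{eq:3.4}), $\delta_k\Gamma_{\tau_k}\ge1$ in $D\setminus P_{k-1}$. Hence
$$w-1+\mu_{k-1}+\delta_k\Gamma_{\tau_k}$$
is a nonnegative $F$-supersolution in $D$, and it is at least $\mu_{k-1}$ on $E_k$. By Lemma \ref{lem:2}(c) it dominates $\mu_{k-1}R_{E_k}$. Together with (\ref{eq:4.2}) and (\ref{eq:3.4}) this gives
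\begin{equation} \label{eq:4.3}
\mu_{k+3}\le(1-p_k/C_1)\mu_{k-1}+\varepsilon_k+5^de^c\delta_k.
\end{equation}

The series $\sum p_k$ diverges along some residue class modulo $4$. Take $k_0>m$ in this class with $\sum_{k\ge k_0}(\varepsilon_k+5^de^c\delta_k)<\varepsilon/2$. Then take $k_1$ in the same class such that the product of $1-p_k/C_1$ over $k=k_0,k_0+4,\dots,k_1$ is less than $\varepsilon/2$. For $n=k_1+2$, iteration of (\ref{eq:4.3}) shows that $w\ge1-\varepsilon$ on $P_{k_1+3}$. The choice of $k_0$, $k_1$ does not depend on $w$.
\end{proof}

\section{Proof of Theorem \ref{th:1}}
\label{sec:5}
We first dispose of the lower order terms. Put $B=\sup|b|$ and $C_2=9B^2/(8\lambda)$. We have $|H(z,p,M)-F^+(z,M)|\le B|p|+\sup|f|$.

\begin{lemma} \label{lem:5}
Let $0\le V\le1$. If $V$ is an $F^+$-supersolution, then $\Phi=3V-V^2$ satisfies
$$\Phi_t+F^+(z,\Phi_{xx})+B|\Phi_x|\le C_2.$$
If $V$ is an $F^+$-subsolution, then $\Phi=V+V^2$ satisfies
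$$\Phi_t+F^+(z,\Phi_{xx})-B|\Phi_x|\ge-C_2.$$
\end{lemma}
\begin{proof}
Both substitutions are increasing diffeomorphisms near $[0,1]$, so it is enough to compute with test functions. In the first case the left-hand side is at most
$$(3-2V)\big(V_t+F^+(z,V_{xx})\big)-2\lambda|V_x|^2+3B|V_x|\le C_2.$$
The second case is the same with the signs reversed.
\end{proof}

\begin{lemma} \label{lem:6}
If $\mathcal W(F^-,G^c)=\infty$, then $\limsup_{z\to0}\overline v_g(z)\le g(0)$. If $\mathcal W(F^-,G^e)=\infty$, then $u(0)\le g(0)$ for every subsolution $u$ of (\ref{eq:2.1}), (\ref{eq:2.2}).
\end{lemma}
\begin{proof}
Let $E$ be $G^c$ or $G^e$ respectively, and let $\varepsilon,\tau>0$. We claim that there are a closed set $K\subset E$ and a usc function $U$ with values in $[0,1]$ such that
\begin{equation} \label{eq:5.1}
U\text{ is an $F^-$-subsolution outside }K,\qquad U\ge1-\varepsilon\text{ near }0,
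\end{equation}
and $U=0$ for $t>\tau$.

If $E=G^c$, take $\tau_m<\tau$ and $K=E[\tau_n,\tau_m]$, with $n$ given by Theorem \ref{th:4}(b). Put $U=\inf_jR^*_{O_j}$, where $O_j$ is the open $1/j$-neighborhood of $K$. Then $U\ge R_K$, and near any point outside $K$ it is a decreasing limit of subsolutions. If $E=G^e$, then by Theorem \ref{th:4}(b) and Lemma \ref{lem:2}(a) there is $O'\Subset E\cap\{t<\tau\}$ with $R_{O'}(0)>1-\varepsilon$. Since $R_{O'}$ is lsc, we can take $U=R^*_{O'}$ and $K=\overline{O'}$.

The function $V=1-U$ is an $F^+$-supersolution outside $K$. Extend $g$ to a bounded continuous function on the whole space. Fix a bounded open set $D\supset\overline G$ and a constant $L>\max\{\sup|g|,\sup|f|/\beta\}$. Choose a smooth $\psi\ge g$ with $\psi(0)=g(0)+\varepsilon$, and put
\begin{equation} \label{eq:5.2}
w_0=\psi+2L(3V-V^2)+C_3(2\tau-t),\qquad t<2\tau.
\end{equation}
We have $w_0\ge g\ge-L$. By Lemma \ref{lem:5}, $w_0$ is a supersolution of (\ref{eq:2.1}) in $(D\setminus K)\cap\{t<2\tau\}$ if
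$$C_3=2LC_2+\sup_D\big(|\psi_t|+|\M^+(\psi_{xx})|+B|\psi_x|\big)+\sup|f|+\beta L.$$
This constant does not depend on $\tau$. For $\tau<t<2\tau$ we have $w_0\ge L$. So $w=w_0\wedge L$, extended by $L$ to $t\ge2\tau$, is a supersolution in $D\setminus K$. Moreover, $w\ge g$, and near the origin
\begin{equation} \label{eq:5.3}
w\le g(0)+(2+6L)\varepsilon+3C_3\tau.
\end{equation}

If $E=G^c$, then $G\subset D\setminus K$ and $\overline v_g\le w$ by definition. If $E=G^e$, choose $G'$ with $\overline G\subset G'\Subset D\setminus K$. Extend $u$ outside $\overline G$ by a constant smaller than $\inf u$ and $-L$. Then $u$ and $w$ are a subsolution and a supersolution of
$$\min\{\beta v-v_t-H(z,v_x,v_{xx}),\,v-g\}=0\quad\text{in }G',$$
and $u\le w$ on $\partial G'$. This equation also satisfies the hypotheses of \cite[Theorem 3.3]{CIL}, so $u\le w$. In both cases it remains to let $\tau\to0$ and then $\varepsilon\to0$ in (\ref{eq:5.3}).
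\end{proof}

\begin{lemma} \label{lem:7}
If $\mathcal W(F^-,G^c)<\infty$, then $\limsup_{G\ni z\to0}\underline v_g(z)>g(0)$ for some $g$. If $\mathcal W(F^-,G^e)<\infty$, then for some $g$ there is a subsolution $u$ of (\ref{eq:2.1}), (\ref{eq:2.2}) with $u(0)>g(0)$.
\end{lemma}
\begin{proof}
Let $E$ be $G^c$ or $G^e$ respectively. By Theorem \ref{th:4}(a) there is $m$ such that for each $n\ge m+2$ some function $w_n$, admissible for $E[\tau_n,\tau_m]$, satisfies $C_0w_n(0)<1/2$. By (\ref{eq:3.2}) there is a point $z_n\in Q_{\sqrt{\tau_n}}(6\tau_n,0)$ with $w_n(z_n)<1/2$.

Let $\eta_n(t)$ be smooth and nonincreasing, equal to $1$ for $t\le\tau_n$ and to $0$ for $t\ge2\tau_n$. Then $V_n=(1-w_n-\eta_n)^+$ is an $F^+$-subsolution in $\R^{1+d}$. It vanishes on $E\cap\{t\le\tau_m\}$, and $V_n(z_n)>1/2$. Define $\psi(t)$ by
$$\psi'-\beta\psi=C_2+2\beta+\sup|f|,\qquad\psi(0)=0,$$
and put $u_n=V_n+V_n^2+\psi$, $g=\psi+2|t|/\tau_m$. By Lemma \ref{lem:5}, the functions $u_n$ are uniformly bounded subsolutions of (\ref{eq:2.1}) in a neighborhood of $\overline G$. Furthermore,
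\begin{equation} \label{eq:5.4}
u_n\le g\ \text{ on }E,\qquad g(0)=0,\qquad u_n(z_n)>3/4,\qquad z_n\to0.
\end{equation}
In particular, $z_n\notin E$ for large $n$. If $E=G^c$, this means that $z_n\in G$ and $\underline v_g(z_n)>3/4$.

Let $E=G^e$. Suppose that $\varphi$ touches $u_n$ from above, relative to $\overline G$, at a point $z\in\partial G$ where $u_n(z)>g(z)$. At the points of $E$ near $z$ we have $u_n\le g<\varphi$, so $\varphi$ touches $u_n$ in a full neighborhood of $z$. Hence $u_n|_{\overline G}$ is a subsolution of (\ref{eq:2.1}), (\ref{eq:2.2}). By \cite[Lemma 4.2]{CIL} so is $u=(\sup_nu_n|_{\overline G})^*$, and $u(0)\ge3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
The substitution $v\mapsto-v$ interchanges subsolutions with supersolutions and $F^+$ with $F^-$. It turns $\sup\inf$ into $\inf\sup$, which affects none of the arguments above. So Lemmas \ref{lem:6} and \ref{lem:7} have counterparts for $F^+$, concerning the lower bounds at the origin.

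If both series diverge, then Lemma \ref{lem:6}, its counterpart and the inequality $\underline v_g\le\overline v_g$ give regularity, respectively stability. If one of them converges, this property fails by Lemma \ref{lem:7} or its counterpart.
\end{proof}

\section{The stationary problem and strong comparison}
\label{sec:6}
Lemmas \ref{lem:1}(a), \ref{lem:2}(b) and \ref{lem:5}, and the assertions of Lemma \ref{lem:2}(a) on open sets, hold with the same proofs for functions of $x$ and for the potentials $R_{O,r}$ in $B_{2r}$. The elliptic weak Harnack inequality and local maximum principle \cite[Theorem 4.8]{CaC} give the following analogue of (\ref{eq:3.2}). If $w\ge0$ is a bounded $\M^-$-supersolution in $B_{2r}$, and $h$ is an $\M^+$-subsolution in $B_{r/3}$ with $0\le h\le w$, then
\begin{equation} \label{eq:6.1}
\sup_{B_{r/4}}h\le C\inf_{B_r}w,\qquad C=C(d,\lambda,\Lambda).
\end{equation}
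There is no waiting time here, and for this reason dyadic scales suffice.

\begin{lemma} \label{lem:8}
Let $F\in\{F^+,F^-\}$, $E\subset\R^d$, $r_k=2^{-k}$ and $c_k=\capa_F(E,r_k)$. For $n\ge m$,
$$1-\prod_{k=m}^n(1-c_k)\le\inf_{B_{r_n}}R_{E,r_m}\le C\sum_{k=m}^nc_k.$$
\end{lemma}
\begin{proof}
Let $w$ be admissible for $R_{E,r_m}$, and let $\mu(r)=\sup_{B_r}(1-w)$. For $k\ge m$ the definition of the potential gives $w-1+\mu(2r_k)\ge\mu(2r_k)R_{E,r_k}$ in $B_{2r_k}$. Hence $\mu(r_k)\le(1-c_k)\mu(2r_k)$, and the lower bound follows.

Now let $w'$, $w''$ be admissible functions for $R_{E,r/2}$, $R_{E,r}$, multiplied by $1+\varepsilon$. The open set
$$O=B_r\cap\{w''>1\}\cap\big(\{w'>1\}\cup\{|x|>r/3\}\big)$$
contains $E\cap B_r$. Take $O'\Subset O$. Every potential in $B_{2r}$ is dominated by the concave function
\begin{equation} \label{eq:6.2}
(4r^2-|x|^2)/(3r^2).
\end{equation}
So the $\M^+$-subsolution $(R^*_{O',r}-w'')^+$ tends to $0$ at $\partial B_{2r}$, and it vanishes by the maximum principle. Therefore $h=(R^*_{O',r}-w')^+$ is an $\M^+$-subsolution in $B_{r/3}$ with $h\le w''$. Applying (\ref{eq:6.1}) and passing to the limit as in Lemma \ref{lem:4}, we get
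$$R_{E,r}\le R_{E,r/2}+C\capa_F(E,r)\quad\text{in }B_{r/4}.$$
Thus $R_{E,r_m}\le R_{E,r_n}+C\sum_{k=m}^{n-1}c_k$ in $B_{r_n/3}$. Finally, (\ref{eq:6.1}) with constant $h$ gives $\inf_{B_{r_n/3}}R_{E,r_n}\le Cc_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
It is enough to prove Lemmas \ref{lem:6} and \ref{lem:7} with $\mathcal W_0$ in place of $\mathcal W$. Let $F=F^-$, let $E$ be $G^c$ or $G^e$, and let $r=r_m$ be so small that $4Br+4\beta r^2\le d\lambda$.

Suppose that $\sum c_k=\infty$. If $E=G^c$, put $K=E$ and $U=\inf_jR^*_{O_j,r}$, where $O_j$ is the $1/j$-neighborhood of $E$. If $E=G^e$, put $K=\overline{O'}$ and $U=R^*_{O',r}$ for a sufficiently large $O'\Subset E\cap B_r$. By Lemma \ref{lem:8}, conditions (\ref{eq:5.1}) hold in $B_{2r}$. By (\ref{eq:6.2}), $V=1-U\ge1/2$ for $|x|\ge7r/4$. Replace (\ref{eq:5.2}) by
$$w_0=\psi+2L(3V-V^2)+\frac{C_3}{d\lambda}(4r^2-|x|^2).$$
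This is a supersolution in $B_{2r}\setminus K$, provided $B_{2r}\subset D$, and $w_0\ge L$ for $|x|\ge7r/4$. Extend $w_0\wedge L$ by $L$ outside $B_{2r}$. The proof of Lemma \ref{lem:6} now applies, with $r\to0$ instead of $\tau\to0$.

Suppose that $\sum c_k<\infty$. If $m$ is large, Lemma \ref{lem:8} provides functions $w_n$, admissible for $R_{E,r}$, and points $x_n\to0$ with $w_n(x_n)<1/2$. Put
$$V_n=1-w_n,\qquad\psi=\frac{C_2+2\beta+\sup|f|}{d\lambda}|x|^2,\qquad\chi=\Big(\frac{|x|}r\Big)^\nu-\frac{\sup|f|}\beta.$$
By Lemma \ref{lem:5}, $V_n+V_n^2+\psi$ is a subsolution in $B_{2r}$. For large $\nu$ the function $\chi$ is a subsolution in a bounded neighborhood of $\overline G$, since there $\lambda\nu(\nu-1)\ge\nu B|x|+\beta|x|^2$. Also $\chi>2+\psi$ for $3r/2\le|x|\le2r$ if $\nu$ is large. Let $u_n=(V_n+V_n^2+\psi)\vee\chi$ in $B_{2r}$ and $u_n=\chi$ elsewhere. These subsolutions satisfy (\ref{eq:5.4}) with $z_n=x_n$ and $g=(\psi+2|x|/r)\vee\chi$. We conclude as in Lemma \ref{lem:7}.
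\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
Let $u$ and $w$ be a subsolution and a supersolution of (\ref{eq:2.1}), (\ref{eq:2.2}).

(i) If all boundary points are stable, then $u\le g\le w$ on $\partial G$, and $u\le w$ on $\overline G$ by the comparison theorem. Conversely, let $x_0\in\partial G$. The function equal to $g(x_0)$ at $x_0$ and to a large constant elsewhere is a supersolution in the sense of Definition \ref{df:1}. So strong uniqueness forces $u(x_0)\le g(x_0)$. In the same way it forces $w(x_0)\ge g(x_0)$.

(ii) The function $u-\varepsilon/(t-t_*)$ is a subsolution in $G$. For small $\delta$ it does not exceed $w$ on the boundary of $G\cap\{t>t_*+\delta\}$, and hence inside. Let $\delta\to0$ and then $\varepsilon\to0$.

(iii) By stability, $w_+(z_0)\le g(z_0)\le u_-(z_0)$. Since $w_+$ is usc and $u_-$ is lsc, the claim follows from (\ref{eq:1.1}).
\end{proof}

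\section{Proof of Theorem \ref{th:3} and final remarks}
\label{sec:7}
In this section all potentials correspond to
$$F^-(M)=\tfrac12\min\{M_{11}+7M_{22},\,7M_{11}+M_{22}\}.$$
We construct pairs of obstacles, well separated in time, which call for opposite controls.

Let $X_t=x+\int_0^t\sigma(\alpha_s)\,dW_s$ and $\T_t\varphi(x)=\inf_\alpha\mathsf E\varphi(X_t)$. As is well known \cite[Chapter V]{FS}, $\T$ is a strongly continuous monotone semigroup of contractions on bounded uniformly continuous functions, with the uniform norm. The function $\T_{s-t}\varphi$ solves $u_t+F^-(u_{xx})=0$ for $t<s$. By Lemma \ref{lem:1}, for a bounded $F^-$-supersolution $w$ in $\R^3$,
\begin{equation} \label{eq:7.1}
w(s,\cdot)\ge\varphi\quad\Longrightarrow\quad w(t,\cdot)\ge\T_{s-t}\varphi,\ \ t\le s.
\end{equation}
Under every control, $X^1+X^2$ is a Brownian motion with variance $8t$. This lets us imitate a prescribed killing probability by fine stripes.

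\begin{lemma} \label{lem:9}
Let $q:\R^2\to(0,1]$ be uniformly continuous, and let $s,\varepsilon>0$. There is an open set $O\subset\{|t-s|<s/4\}$ containing $(s,0)$ such that, for $t\le s/2$,
$$\T_{s-t}q-4\varepsilon\le R_O(t,\cdot)\le R_{\overline O}(t,\cdot)\le\T_{s-t}q+4\varepsilon.$$
\end{lemma}
\begin{proof}
Let $e(y)=2\,{\rm dist}(y,\mathbb Z)$, $D_n=\{x:e(n(x_1+x_2))<q(x)\}$, and
$$\Theta_-(x,y)=1\wedge\frac{(q(x)-e(y))^+}\varepsilon,\qquad\Theta_+(x,y)=1\wedge\frac{(q(x)+\varepsilon-e(y))^+}\varepsilon.$$
The functions $\varphi_n^\pm(x)=\Theta_\pm(x,n(x_1+x_2))$ satisfy $\varphi_n^-\le I_{D_n}\le I_{\overline D_n}\le\varphi_n^+$. The means $q_\pm(x)=\int_0^1\Theta_\pm(x,y)\,dy$ differ from $q$ by at most $\varepsilon$.

Fix $\eta\in(0,s/2)$. As $n\to\infty$, the law of $n(X^1_\eta+X^2_\eta)$ modulo $1$ tends in variation to the uniform law, uniformly in $x$ and $\alpha$. Replacing $X_\eta$ by $x$ in the first argument of $\Theta_\pm$, we see that $\limsup_n\|\T_\eta\varphi_n^\pm-q_\pm\|$ tends to $0$ with $\eta$. So does $\|\T_\eta q_\pm-q_\pm\|$. By the contraction property we can fix $n$ such that $\|\T_{s-t}\varphi_n^\pm-\T_{s-t}q\|\le2\varepsilon$ for all $t\le s/2$.

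Take $\delta<s/4$ such that $\|\T_\theta\varphi_n^+-\varphi_n^+\|\le\varepsilon$ for $\theta\le3\delta$, and put $O=(s-\delta,s+\delta)\times D_n$. The lower bound follows from (\ref{eq:7.1}) with $\varphi=\varphi_n^-$. The upper bound follows from Lemma \ref{lem:2}(c), since $\T_{s+2\delta-t}\varphi_n^++\varepsilon\ge1$ on $\overline O$.
\end{proof}

\begin{lemma} \label{lem:10}
Let $p\in(0,1)$ and $0<s_1<s_2$. There are open sets $O^i\subset\{|t-s_i|<s_i/4\}$ containing $(s_i,0)$, $i=1,2$, such that
$$R_{\overline{O^i}}(0)\le2p,\qquad R_{O^1\cup O^2}(0)\ge p^{1-s_1/(112s_2)}-3p^{3/2}.$$
\end{lemma}
\begin{proof}
Define $\xi>0$ by $28\xi^2s_2=\ln(1/p)$, and put
$$\psi_i=p\exp(\xi x_i-\xi^2t/2),\qquad\chi_i=p^2\exp\big(2\xi x_i+14\xi^2(s_2-t)\big).$$
Under every control $\psi_i(t,X_t)$ is a submartingale and $\chi_i(t,X_t)$ is a supermartingale. Under the constant control $i$, $\psi_i(t,X_t)$ is a martingale.

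Apply Lemma \ref{lem:9} at time $s_i$ to $q_i=\psi_i(s_i,\cdot)\wedge1$, with $4\varepsilon=p^2$. The constant control $i$ gives $\T_{s_i}q_i(0)\le p$, which proves the first estimate.

At $t=s_i$ we have $q_i\ge\psi_i-\psi_i^2\ge\psi_i-\chi_i$. Hence, for $\theta=s_1/2$,
$$\varphi:=\max_{i}\T_{s_i-\theta}q_i\ge\max_{i}(\psi_i-\chi_i)(\theta,\cdot)\ge\big(\sqrt{\psi_1\psi_2}-\chi_1-\chi_2\big)(\theta,\cdot).$$
The function $\sqrt{\psi_1\psi_2}$ depends on $x$ only through $x_1+x_2$. So for $X_0=0$ its expectation at time $\theta$ equals $pe^{\xi^2\theta/2}$ under every control. If $w$ is admissible for $O^1\cup O^2$, then $w(\theta,\cdot)\ge\varphi-p^2$. By (\ref{eq:7.1}),
$$w(0)\ge pe^{\xi^2s_1/4}-2p^2e^{14\xi^2s_2}-p^2,$$
and the second estimate follows from the choice of $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Let $\tau_j$ be the sequence (\ref{eq:2.4}) with $N=N_0\ge2$. Fix $\omega\in(2\kappa,1)$. For all sufficiently large $j$ let $O_j^1$, $O_j^2$ be given by Lemma \ref{lem:10} with
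$$p=\pi_j:=\frac1{j\ln^2j},\qquad s_2=\frac{\tau_j}2,\qquad s_1=\frac{\tau_j}{2\ln^\omega j}.$$
These sets, which we call obstacles, lie in $\{\tau_{j+1}<t<\tau_j\}$. Let $G$ be $Q_1(0)$ minus the closure of their union. Then $0\in\partial G$, and all obstacles lie in $G^e$. For large $j$,
$$R_{G^e[\tau_{j+2},\tau_j]}(0)\ge\pi_j\exp\left(\frac{\ln^{1-\omega}j}{112}\right)-3\pi_j^{3/2}\ge\frac1j.$$
By Theorem \ref{th:1} the origin is stable and regular.

Suppose that $k$ is large and the window $\{\theta_{k+2}\le t\le\theta_k\}$ meets $\overline{O_j^i}$. Then $\tau_{j+1}\le\theta_k\le2^{-k}\theta_0$. It follows that $\ln k=O(\ln j)$ and $\theta_k/\theta_{k+2}=O(\ln^{2\kappa}j)$. On the other hand, the times of $O^i_j$ and of any other obstacle differ by a factor of at least a constant times $\ln^\omega j$. So the window meets the closure of no other obstacle, and
$$G^c[\theta_{k+2},\theta_k]\subset\overline{O_j^i}\cup\{|x|\ge1\}.$$
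Since $F^-(M+2I)=F^-(M)+8$, adding $|x|^2+8(2\theta_k-t)$ to a supersolution gives a supersolution. By Lemma \ref{lem:2}(c) in the slab $\{|t|<2\theta_k\}$,
$$R_{G^c[\theta_{k+2},\theta_k]}(0)\le2\pi_j+16\theta_k.$$
If the window meets the closure of no obstacle, the bound is $16\theta_k$. The closure of each obstacle meets at most four windows, and both $\sum\pi_j$ and $\sum\theta_k$ are finite.
\end{proof}

This example reflects the nonlinearity of the equation. For a linear operator potentials are subadditive, so convergence of the dyadic series implies convergence of the series (\ref{eq:2.4}).

We do not determine the smallest admissible exponent $N$ in Theorem \ref{th:1}. Also, Corollary \ref{cor:1} characterizes strong uniqueness in the stationary problem, but it gives only sufficient conditions for the weaker SCR, which may hold in the presence of unstable points. Finally, the proofs rely on (\ref{eq:2.3}), and they do not cover the general degenerate diffusions allowed in \cite{Rok}.

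\begin{thebibliography}{00}
\bibitem{BB}
Barles G., Burdeau J. The Dirichlet problem for semilinear second-order degenerate elliptic equations and applications to stochastic exit time control problems. Comm. Partial Differential Equations. 20 (1995), 129-178.
\bibitem{BR}
Barles G., Rouy E. A strong comparison result for the Bellman equation arising in stochastic exit time control problems and its applications. Comm. Partial Differential Equations. 23 (1998), 1995-2033.
\bibitem{BSou}
Barles G., Souganidis P.E. Convergence of approximation schemes for fully nonlinear second order equations. Asymptot. Anal. 4 (1991), 271-283.
\bibitem{Bau}
Bauman P. A Wiener test for nondivergence structure, second-order elliptic equations. Indiana Univ. Math. J. 34 (1985), 825-844.
\bibitem{BS}
Bayraktar E., S\^irbu M. Stochastic Perron's method for Hamilton-Jacobi-Bellman equations. SIAM J. Control Optim. 51 (2013), 4274-4294.
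\bibitem{BSY}
Bayraktar E., Song Q., Yang J. On the continuity of stochastic exit time control problems. arXiv:0907.0062.
\bibitem{BBGP}
Bj\"orn A., Bj\"orn J., Gianazza U., Parviainen M. Boundary regularity for degenerate and singular parabolic equations. Calc. Var. Partial Differential Equations. 52 (2015), 797-827.
\bibitem{CaC}
Caffarelli L.A., Cabr\'e X. Fully nonlinear elliptic equations. Colloquium Publications, 43, Amer. Math. Soc., Providence, 1995.
\bibitem{CC}
Cannarsa P., Cardaliaguet P. H\"older estimates in space-time for viscosity solutions of Hamilton-Jacobi equations. Comm. Pure Appl. Math. 63 (2010), 590-629.
\bibitem{Cha}
Chaumont S. Uniqueness to elliptic and parabolic Hamilton-Jacobi-Bellman equations with non-smooth boundary. C.R. Math. Acad. Sci. Paris. 339 (2004), 555-560.
\bibitem{CIL}
Crandall M., Ishii H., Lions P.-L. User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. 27 (1992), 1-67.
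\bibitem{EG}
Evans L.C., Gariepy R.F. Wiener's criterion for the heat equation. Arch. Rational Mech. Anal. 78 (1982), 293-314.
\bibitem{FGL}
Fabes E.B., Garofalo N., Lanconelli E. Wiener's criterion for divergence form parabolic operators with $C^1$-Dini continuous coefficients. Duke Math. J. 59 (1989), 191-232.
\bibitem{FS}
Fleming W.H., Soner H.M. Controlled Markov processes and viscosity solutions. Springer, New York, 2nd ed. 2006.
\bibitem{IS}
Imbert C., Silvestre L. An introduction to fully nonlinear parabolic equations. In An introduction to the K\"ahler-Ricci flow, Lecture Notes in Math. 2086, 7-88, Springer, Cham, 2013.
\bibitem{Kel}
Keldysh M.V. On the solvability and stability of the Dirichlet problem. Uspekhi Mat. Nauk. 8 (1941), 171-231 (in Russian).
\bibitem{KM}
Kilpel\"ainen T., Mal\'y J. The Wiener test and potential estimates for quasilinear elliptic equations. Acta Math. 172 (1994), 137-161.
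\bibitem{KLT}
Kogoj A.E., Lanconelli E., Tralli G. Wiener-Landis criterion for Kolmogorov-type operators. Discrete Contin. Dyn. Syst. 38 (2018), 2467-2485.
\bibitem{KS}
Krylov N.V., Safonov M.V. A certain property of solutions of parabolic equations with measurable coefficients. Izv. Akad. Nauk SSSR Ser. Mat. 44 (1980), 161-175 (in Russian).
\bibitem{Lab}
Labutin D.A. Potential estimates for a class of fully nonlinear elliptic equations. Duke Math. J. 111 (2002), 1-49.
\bibitem{Lan}
Landis E.M. Necessary and sufficient conditions for the regularity of a boundary point for the Dirichlet problem for the heat equation. Dokl. Akad. Nauk SSSR. 185 (1969), 517-520 (in Russian).
\bibitem{LL}
Lee K.-A., Lee S.-C. The Wiener criterion for fully nonlinear elliptic equations. Preprint, arXiv.
\bibitem{Maz}
Maz'ya V.G. On the continuity at a boundary point of solutions of quasi-linear elliptic equations. Vestnik Leningrad. Univ. 25 (1970), no. 13, 42-55 (in Russian).
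\bibitem{Rok}
Rokhlin D.B. Verification by stochastic Perron's method in stochastic exit time control problems. J. Math. Anal. Appl. 419 (2014), 433-446.
\bibitem{TU}
Tralli G., Uguzzoni F. A Wiener test \`a la Landis for evolutive H\"ormander operators. J. Funct. Anal. 278 (2020), 108410.
\bibitem{Wang}
Wang L. On the regularity theory of fully nonlinear parabolic equations. I. Comm. Pure Appl. Math. 45 (1992), 27-76.
\end{thebibliography}
\end{document}
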